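# Dynamical mean-field theory for stochastic gradient descent on a fixed dataset, and at all times for small batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical mean-field theory (DMFT) describes stochastic gradient descent (SGD) through an average over the training set. We show that the randomness of the mini-batches can replace this average. We consider a single-layer network trained by classical or persistent SGD on a smooth, possibly non-convex loss of bounded slope. For every deterministic dataset satisfying an incoherence condition, and from every initial state, we prove that an explicit self-consistent process describes any fixed number of steps in the high-dimensional limit.

This theory can be restarted at any time, and we use it to study arbitrarily long training on Gaussian mixtures with ridge regularization. If the gradient noise does not vanish and the batch fraction is small, the usual DMFT equations hold at all times, up to an exponentially decaying transient. If moreover the loss has non-zero slope at the origin, then in a small-batch range of parameters the test error forgets the initialization, and the limits of large time and large dimension commute. Neither threshold on the batch fraction depends on a bound on the curvature of the loss.

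## 1 Introduction

A theory of SGD should say where training ends, and it should apply to the dataset at hand. Mignacco, Krzakala, Urbani and Zdeborová [1] obtained a closed description of multi-pass SGD on Gaussian mixtures. They attach to each sample a Markov variable recording whether it is in the mini-batch, and reduce the dynamics to a scalar effective process.

Their derivation averages over the data, which has three consequences. The data must be random. The initial weights must be independent of them. Finally, the dimension must diverge before the time does: trained weights depend on the data, so the theory cannot be restarted from them. For a non-convex loss it is therefore unclear whether the DMFT equations describe the stationary state of the algorithm.

The selection variables of [1] offer a way around this. They supply independent noise at every sample, and we show that this noise alone produces a mean-field theory.

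**Related work —** DMFT has been proved for random data over fixed horizons [2–5] and slowly growing ones [6]. Results at longer times use convexity [2], local contraction [9], rapid mixing of a reversible diffusion [7, 8], or the spectral solution of the spiked matrix model [10]. Particular disorder-dependent initial conditions have been treated for spherical spin glasses [11]. The stationary state of SGD is out of equilibrium and has been explored by integrating the DMFT equations numerically [12]. Kamali and Urbani [13] identify its understanding as a missing step in the non-convex theory.

For deterministic data, homogenization describes SGD on least squares [14]. Nonlinear iterations have been analyzed for matrices with random signs [15], and for punctured deterministic matrices from a constant or independent start [16]. Site-dependent corrections are known for random matrices with a variance profile [17]. Our data need no symmetry between samples, and the labels and initial weights may be chosen adversarially.

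Several of our ideas come from earlier work. The local self-energy is that of lattice DMFT [18] and of the adaptive TAP method [19]. Dynamical TAP equations at fixed disorder were derived by physics methods in [20, 21]. Subtracting the mean derivative of a nonlinearity is the device of vector approximate message passing [22]. Our criterion for Gaussianity follows Nualart and Peccati [23]. The view that SGD noise smooths the loss appears in [24].

**Main contributions —** All our results concern discrete time and smooth losses of bounded slope.

- Theorem 1 gives a DMFT for a fixed incoherent dataset, over any fixed number of steps, for any batch fraction and any initial state. Theorem 2 specializes it to Gaussian mixtures.
- Theorem 3 shows that on Gaussian mixtures the equations of [1] remain valid at arbitrarily late times. It requires ridge regularization, non-vanishing gradient noise and a small batch fraction.
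- Theorem 4 shows that the test error converges, uniformly in time, to a value independent of the initialization. It also requires a non-zero slope at the origin and a restricted range of the noise level.

Theorems 3 and 4 assume no contraction or mixing property of the high-dimensional dynamics.

## 2 Setting and definitions

The samples $x_\mu\in\mathbb R^d$, $\mu\le n$, are the rows of $X$, and $K=XX^\top/d$ is their Gram matrix. We write $\langle u_\mu\rangle=n^{-1}\sum_\mu u_\mu$ and $\|u\|_n^2=\langle u_\mu^2\rangle$.

**Incoherent dataset:** For an $n\times n$ matrix $A$, put $\iota(A)=\langle\max_{\nu\ne\mu}|A_{\mu\nu}|\rangle$. A sequence of datasets is *incoherent* if $\|K\|$ stays bounded and, for each $k\ge0$,
$$\sup\ \iota(KD_1K\cdots D_kK)\to0\qquad(n\to\infty).$$
The supremum is over diagonal matrices of norm at most one. For example, the condition fails if a positive fraction of the samples are duplicates of norm comparable to $\sqrt d$.

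**Proposition 1.** *Let $n/d\to\alpha\in(0,\infty)$. Suppose the $x_\mu$ are images of independent standard Gaussian vectors under uniformly Lipschitz maps, and that $\|\mathbb Ex_\mu\|$ is uniformly bounded. Then the data are almost surely incoherent.*

**Gaussian mixture dataset:** As in [1], $n=\alpha d$ and $x_\mu=c_\mu\mathbf v^*/\sqrt d+\sqrt\Delta\,z_\mu$, with $\|\mathbf v^*\|^2=d$ and $z_\mu\sim\mathcal N(0,I_d)$. The $c_\mu\in\{0,\pm1\}$ are i.i.d. and determine the labels $y_\mu=\pm1$. This covers both the two-cluster and the three-cluster model. With $\kappa_\mu=x_\mu\cdot\mathbf v^*/\sqrt d$ we have
$$K=\kappa\kappa^\top/d+\Delta\,GG^\top,$$
where $G\in\mathbb R^{n\times(d-1)}$ has i.i.d. $\mathcal N(0,1/d)$ entries and is independent of $(\kappa,y)$.

Let $w_\perp$ be the part of $w$ orthogonal to $\mathbf v^*$. The test error is a function $\varepsilon_{\rm gen}=\mathcal E(m^{(d)},q^{(d)})$ of
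$$m^{(d)}=w\cdot\mathbf v^*/d,\qquad q^{(d)}=\Delta\|w_\perp\|^2/d.$$
Indeed, a test sample has preactivation $\kappa m^{(d)}+\sqrt{q^{(d)}}\,\mathcal N(0,1)$. The function $\mathcal E$ is locally Lipschitz on $\{q>0\}$.

**Loss function:** Sample $\mu$ has loss $\Lambda_\mu$, equal to $\Lambda(y_\mu,\cdot)$ for mixtures. We assume
$$\Lambda_\mu\in C^3,\qquad|\Lambda_\mu'|\le1,\qquad|\Lambda_\mu''|+|\Lambda_\mu'''|\le L_0,\tag{L}$$
with $L_0$ independent of $\mu$ and $n$. The bound $1$ is a normalization. This includes the logistic loss with linear activation and, after scaling, the door activation of [1] with a sigmoid loss. The logistic loss with door activation has unbounded slope and is covered only after smooth clipping.

## 3 Stochastic gradient-descent dynamics

With learning rate $\eta$, ridge parameter $\lambda$ and $\rho=1-\eta\lambda$, the algorithm is
$$w^{t+1}=\rho w^t-\eta X^\top f^t/\sqrt d,\qquad f^t_\mu=s_\mu^t\Lambda_\mu'(r_\mu^t),\qquad r^t=Xw^t/\sqrt d.$$
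The selection variables $s_\mu^t\in\{0,1\}$ are independent Markov chains with
$$\mathbb P(1\to0)=p,\qquad\mathbb P(0\to1)=p'=\frac{pb}{1-b},\qquad 0<b<1,\quad0<p\le1-b.$$
Here $b$ is the batch fraction. Classical SGD has $p=1-b$, and the persistent SGD of [1] has $p'=\eta/\tau$. The pair $(w^t,s^{t-1})$ is Markov, and we call $(w^0,s^{-1})$ the *initial state*.

The samples interact only through $g^t=Kf^t$:
$$r_\mu^{t+1}=\rho r_\mu^t-\eta g_\mu^t,\qquad f_\mu^t=s_\mu^t\Lambda_\mu'(r_\mu^t).\tag{1}$$
We fix a horizon $T$ and regard trajectories over $0\le t<T$ as vectors in $\mathbb R^T$.

## 4 Dynamical mean-field theory on a fixed dataset

Each sample has its own effective process, whose expectation we denote by $\mathbb E_\mu$. It starts from $(r_\mu^0,s_\mu^{-1})$ and obeys (1) with input
$$g=\bar g_\mu+\zeta+\mathcal G_{\mu\mu}\psi,\qquad\psi=f-\bar f_\mu-\Sigma_\mu(g-\bar g_\mu),\qquad\zeta\sim\mathcal N(0,V_\mu),\tag{2}$$
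where $\zeta$ is independent of $s$. The parameters are deterministic and satisfy
$$\begin{gathered}
\bar f_\mu=\mathbb E_\mu f,\qquad\bar g^t=K\bar f^t,\qquad\Sigma_\mu=\mathbb E_\mu\frac{\partial f}{\partial\zeta},\qquad W_\mu=\mathbb E_\mu\psi\psi^\top,\\
\mathcal G=(I-K\Sigma)^{-1}K,\qquad V_\mu=\sum_{\nu\ne\mu}\mathcal G_{\mu\nu}W_\nu\mathcal G_{\mu\nu}^\top.
\end{gathered}\tag{3}$$
Here $K$ acts on the sample index, $\Sigma$ is block diagonal, and $\mathcal G_{\mu\nu}$ is a $T\times T$ block.

The system has a unique solution, built forward in time. The inputs before time $t$ determine $f_t$. This gives $\bar f^t$, row $t$ of $\Sigma$ and $\psi_t$, then row $t$ of $\mathcal G$, $W$ and $V$, and finally $g_t$. Since $\Sigma$ is strictly lower triangular in time, the inverse in (3) is a finite sum.

**Theorem 1.** *Let the data be deterministic and incoherent, assume (L), and fix $T,\eta,\rho,b,p$. For every sequence of initial states, and all uniformly bounded and uniformly Lipschitz functions $\varphi_\mu$,*
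$$\mathbb E\,\big|\big\langle\varphi_\mu(r_\mu,f_\mu,s_\mu)-\mathbb E_\mu\varphi_\mu(r,f,s)\big\rangle\big|\to0.\tag{4}$$
*The outer expectation is over the mini-batches only.*

Because $\varphi_\mu$ may depend on $\mu$, the theorem identifies the law of the trajectory of all but $o(n)$ individual samples. Held-out samples can be included with $\Lambda_\mu=0$, provided the enlarged dataset is incoherent. For them $\psi=0$, so their outputs are asymptotically Gaussian across runs of SGD.

**Gaussian mixtures —** For these data the kernels become the same for all samples. Put $\bar\eta=\eta\Delta$. Let $P=(m,B,M)$ consist of a sequence with $m_0=0$, a strictly lower triangular matrix and a covariance matrix. Given a field $a\in\mathbb R^T$, consider the process
$$\begin{gathered}
h_{t+1}=\rho h_t-\bar\eta u_t,\qquad u=(I+B)(f+\xi+a),\qquad\xi\sim\mathcal N(0,M),\\
r_t=\kappa m_t+h_t,\qquad f_t=s_t\Lambda'(y,r_t).
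\end{gathered}\tag{5}$$
Sample $\mu$ uses its own $\kappa_\mu$, $y_\mu$ and $s_\mu^{-1}$, starts from $h_0=r_\mu^0$, and has a deterministic field $a_\mu$. The self-consistency conditions are
$$\begin{gathered}
\bar f_\mu=\mathbb E_\mu f,\qquad m_{t+1}=\rho m_t-\eta\alpha\langle\kappa_\mu\bar f_\mu^t\rangle,\qquad(I+B)(\bar f+a)=GG^\top\bar f,\\
B=\alpha\Big\langle\mathbb E_\mu\frac{\partial f}{\partial\xi}\Big\rangle,\qquad M=\alpha\langle\operatorname{Cov}_\mu f\rangle.
\end{gathered}\tag{6}$$

**Theorem 2.** *Assume (L) and fix $T$ and all parameters. For almost every sequence of Gaussian mixture datasets, (4) holds for the process (5)–(6), uniformly over all initial states.*

## 5 Results at long times

The fields $a_\mu$ carry the correlation between the weights and the data. The theory of [1] has no such fields. To write it, let $\mathbb E_P$ refer to (5) with $a=0$, $h_0=0$, stationary $s$, and $(\kappa,y)$ drawn from the population. Define $\mathcal TP=(m',B',M')$ by
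$$m'_t=-\eta\alpha\sum_{k<t}\rho^{t-1-k}\,\mathbb E_P[\kappa f_k],\qquad B'=\alpha\,\mathbb E_P\frac{\partial f}{\partial\xi},\qquad M'=\alpha\,\mathbb E_P[ff^\top].$$
By causality, $\mathcal T$ has a unique fixed point $P^*$. The equation $P=\mathcal TP$ is the time-discretized DMFT of [1] started from zero weights; its form with a memory kernel is (C.1) below. The prediction for $q^{(d)}_t$ is
$$q_t(P)=\bar\eta^2\sum_{k,l<t}\rho^{2t-2-k-l}\,[(I+B)M(I+B)^\top](k,l).$$
For a matrix $A$, write $[A]_t=\sum_k|A(t,k)|$. We measure transients with the norm
$$\|P\|_\vartheta=\max_t\frac{|m_t|+[B]_t}{\sqrt b\,\vartheta^t}+\max_{t,k}\frac{|M(t,k)|}{b\,\vartheta^{\min(t,k)}}.$$

**Theorem 3.** *Fix $\alpha>0$ and $\rho,p_0\in(0,1)$. There are $c>0$ and $\vartheta\in(0,1)$, depending only on these three numbers, with the following property. Let $0<\sigma\le1$, $b\le c\sigma^8$ and $p\ge p_0$, assume (L), and fix $\eta,\Delta,R>0$. Then there is $C'$ such that for each $T$, with probability tending to one over the mixture data, the following holds.*

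*For every initial state satisfying $\|w^0\|^2\le Rd$, $\langle s_\mu^{-1}\rangle\le2b$ and*
$$\mathbb E\|f^t\|_n^2\ge\sigma^2b\qquad(0\le t<T),\tag{F}$$
*there is a $P$ with $\|\mathcal TP-P\|_\vartheta\le C'$ such that*
$$\mathbb E\Big[|m_t^{(d)}-m_t|+|q_t^{(d)}-q_t(P)|+\big|\langle\varphi(y_\mu,r_\mu^t)\rangle-\mathbb E_P\varphi(y,r_t)\big|\Big]\le C'\vartheta^t$$
*for all $t<T$ and all $1$-Lipschitz $\varphi$ bounded by one.*

Since $\rho<1$ and the slope is bounded, $\|w^t\|^2/d$ stays bounded forever. Time zero in Theorem 3 can therefore be any time $t_d$ of a run with stationary batches, however fast $t_d$ grows with $d$. It can also be a draw from a stationary distribution of the algorithm.

Condition (F) says that the mean squared slope in the batch does not vanish. Each sample is selected with conditional probability at least $p'\ge p_0b$. Hence (F) holds with $\sigma^2=p_0\sigma_0^2/2$ whenever half of the samples have $|\Lambda'|\ge\sigma_0$.

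Theorem 3 allows the DMFT equations to have several long-time solutions. The next result gives a regime in which the algorithm has a single limit.

**Theorem 4.** *Fix $\alpha,\rho,p_0$ as above, $\bar\eta>0$, and a $C^1$ loss $\Lambda_0$, convex or not, with $|\Lambda_0'|\le1$ and $\Lambda_0'(\pm1,0)\ne0$. There are $\delta,b_0>0$ such that the following holds whenever*
$$b\le b_0,\qquad p\ge p_0,\qquad\eta\Delta=\bar\eta,\qquad\sqrt b\le\Delta\le1,$$
*and $\Lambda$ satisfies (L) and $\sup|\Lambda'-\Lambda_0'|\le\delta$.*

*The limits $m_\infty=\lim_tm_t^*$ and $q_\infty=\lim_tq_t(P^*)>0$ exist. Let the batches be stationary. Let $w^0$ be independent of them, with $\|w^0\|^2\le Rd$ and with arbitrary dependence on the mixture data. Then, for some $C'$ and all $T$,*
$$\limsup_{d\to\infty}\ \sup_{t\ge T}\ \mathbb E\,\big|\varepsilon_{\rm gen}(t)-\mathcal E(m_\infty,q_\infty)\big|\le C'\vartheta^T.$$
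*In particular, if $\varepsilon_{\rm gen}(t)$ converges in probability to a constant at each fixed $t$, then the convergence in $L^1$ is uniform over all $t\ge0$.*

The thresholds $c$, $\delta$ and $b_0$ do not depend on $L_0$. For example, on two clusters Theorem 4 covers the margin loss $\frac12\log(1+e^{-x})+(\delta/k)\sin kx$, for $\delta$ small, at every frequency $k$. Its negative curvature can exceed the ridge term by an arbitrarily large factor.

We do not prove long-time statements for large batch fractions or for $\lambda=0$. The door activation has zero slope at the origin and is outside Theorem 4. With bounded slope it is covered by Theorems 1 and 2, and by Theorem 3 under (F).

## Appendix A. Derivation of the equations for a fixed dataset

In this appendix, constants may depend on $T$ but not on $n$ or $\mu$.

### A.1 An exact reformulation

Solving (1)–(2) expresses $\psi$ as a function $\psi_\mu(\zeta,s)$, whose component $t$ involves only $\zeta_0,\dots,\zeta_{t-1}$. By induction on time, $\|\mathcal G\|$, $\Sigma_\mu$, $W_\mu$ and $V_\mu$ are bounded, $\psi_\mu$ is uniformly Lipschitz in $\zeta$, and $|\psi_\mu|\le C(1+|\zeta|)$.

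By (2) and (3), both $\mathbb E_\mu\psi$ and $\mathbb E_\mu\partial_\zeta\psi$ solve $A=-\Sigma_\mu\mathcal G_{\mu\mu}A$. The matrix $\Sigma_\mu\mathcal G_{\mu\mu}$ is nilpotent, so
$$\mathbb E_\mu\psi=0,\qquad\mathbb E_\mu\partial_\zeta\psi=0.\tag{A.1}$$

Along the true trajectory, put $\Psi_\mu=f_\mu-\bar f_\mu-\Sigma_\mu(g_\mu-\bar g_\mu)$. From $g-\bar g=K(f-\bar f)$ we get $g-\bar g=\mathcal G\Psi$. Thus the true trajectory solves (1)–(2) exactly, with $\zeta$ replaced by
$$Z_\mu=\sum_{\nu\ne\mu}\mathcal G_{\mu\nu}\Psi_\nu,\qquad\Psi_\nu=\psi_\nu(Z_\nu,s_\nu).\tag{A.2}$$
It remains to find the law of $(Z_\mu,s_\mu)$ and to prove concentration.

Let $\mathcal A$ be the algebra of matrix sequences generated by $K$ and the bounded diagonal matrices. Incoherence gives $\iota(A)\to0$ for every $A\in\mathcal A$. Call $S\in\mathcal A$ *flat* if its diagonal is zero and $\max|S_{\mu\nu}|\to0$. Each $n\times n$ matrix $\mathcal G(t,k)$ lies in $\mathcal A$. Setting its diagonal and $o(n)$ of its rows to zero gives a flat matrix $S(t,k)$.

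### A.2 Gaussian fields generated by the batches

Generate $s_\mu$ by thresholding independent vectors $\omega_\mu\sim\mathcal N(0,I_T)$. Identify a tensor $e$ over $\mathbb R^{nT}$ with its multiple Wiener integral $I(e)$. We use three standard facts [25].

1. $\mathbb E\,I(e)I(e')$ is the sum of the inner products of $e$ with all permutations of the legs of $e'$. It vanishes if the orders differ.
2. $I(e)I(e')$ is the sum, over partial matchings between the legs of $e$ and $e'$, of the integrals of the contracted tensors.
3. At bounded order, all $L^k$ norms with $k<\infty$ are equivalent.

A *flattening* of a tensor is the matrix obtained by splitting its legs into two non-empty groups. An *array* $e=(e_\mu)_{\mu\le n}$ of tensors of positive order is viewed as a tensor with an extra leg $\mu$. It is *tame* if all its flattenings have bounded operator norm. Then each $e_\mu$ has bounded Euclidean norm, and $Se$ is tame for any bounded matrix $S$ acting on $\mu$.

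**Lemma 1.** *If $e,e'$ are tame, so is $(e_\mu\otimes e'_\mu)_\mu$. Moreover, every flattening of $\sum_\nu x_\nu\,e_\nu\otimes e'_\nu$ has norm at most $C\|x\|_\infty$.*

*Proof.* A split into left and right legs turns $e_\nu,e'_\nu$ into matrices $A_\nu,A'_\nu$. Tameness bounds $\|\sum A_\nu^\top A_\nu\|$ if $e$ has a right leg, and $\|\sum A_\nu A_\nu^\top\|$ if it has a left leg. The same holds for $e'$.

For the first claim, put the leg $\mu$ on the left and suppose that $e'$ has a right leg. The squared norm of the flattening is
$$\Big\|\sum A_\nu^\top A_\nu\otimes A_\nu'^\top A'_\nu\Big\|\le\max_\nu\|A_\nu\|^2\,\Big\|\sum A_\nu'^\top A'_\nu\Big\|\le C.$$
For the second, after exchanging the factors if necessary, $e$ has a left leg and $e'$ has a right leg. Then
$$\Big\|\sum x_\nu(A_\nu\otimes I)(I\otimes A'_\nu)\Big\|\le\|x\|_\infty\Big\|\sum A_\nu A_\nu^\top\Big\|^{1/2}\Big\|\sum A_\nu'^\top A_\nu'\Big\|^{1/2}.\qquad\square$$

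We define two classes of arrays recursively. A *coordinate* is an array $(\omega_\mu^j)_\mu$.

- A *monomial* is a coordinate, or a sitewise tensor product of at least two atoms.
- An *atom* is a coordinate, or $SY$ with $S$ flat and $Y$ a monomial.

All these arrays are tame. By Lemma 1, every flattening of an atom at a fixed site has norm $o(1)$, uniformly in the site.

**Lemma 2.**

*(a) Finitely many atoms, taken at arbitrary sites, have Gaussian joint moments up to $o(1)$. Their tensor product differs by $o(1)$, in every $L^k$, from their Hermite product computed with their covariance.*

*(b) For atoms $A,A'$, we have $\iota\big((\mathbb EA_\mu A'_\nu)_{\mu\nu}\big)\to0$.*

*(c) For monomials $Y,Y'$, we have $n^{-1}\sum_{\mu\ne\nu}(\mathbb EY_\mu Y'_\nu)^2\to0$.*

*Proof.* (a) Expand $I(A^0)\,I(A^1\otimes\cdots\otimes A^k)$ over matchings. The empty matching gives the full tensor product. The matchings of all legs of $A^0$ with all legs of one $A^j$ give $\mathbb E[A^0A^j]$ times the tensor product of the other factors.

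In any other matching, the legs joining $A^0$ to some $A^j$ form a non-empty proper subset of the legs of one of these two atoms. Contract those legs first. The result has Euclidean norm at most a flattening norm of one atom times the Euclidean norm of the other, which is $o(1)$. The remaining contractions cost a bounded factor.

So tensor products satisfy the Hermite recursion up to $o(1)$, which proves the second statement. They have mean zero, so all Hermite products have mean $o(1)$. This gives the Gaussian moments.

We prove (b) and (c) by induction on the depth of the construction. For coordinates, (b) is clear.

Assume (b) for the atoms composing $Y$ and $Y'$. If either monomial is a coordinate, the sum in (c) is zero. Otherwise fix $\mu$ and put $x_\nu=\mathbf 1_{\nu\ne\mu}\mathbb EY_\mu Y'_\nu$. By (a), (b) and Wick's formula, $\|x\|_\infty\to0$ on average over $\mu$. Now
$$\sum_\nu x_\nu^2=\mathbb E\Big[Y_\mu\sum_\nu x_\nu Y'_\nu\Big].$$
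The tensor $Y_\mu$ is a product of two bounded tensors. Each inner product on the right is therefore a flattening of $\sum x_\nu Y_\nu'$ evaluated on two bounded vectors. Lemma 1 bounds it by $C\|x\|_\infty$, which proves (c).

Finally let $A=SY$ and $A'=S'Y'$, with $S$ or $S'$ equal to $I$ for a coordinate. By (c), their covariance is $SDS'^\top$, with $D$ bounded and diagonal, plus a matrix of Frobenius norm $o(\sqrt n)$. The first term lies in $\mathcal A$. This proves (b) at the next depth. $\square$

### A.3 Proof of Theorem 1

We prove two statements by induction on $t$.

- $(\mathrm H_t)$ For each $\delta>0$ and $k\le t$, there is a finite sum $\hat\Psi^k$ of monomials with bounded site-dependent coefficients such that $\limsup_n\mathbb E\|\Psi^k-\hat\Psi^k\|_n^2\le\delta^2$.
- $(\mathrm S_t)$ The squared Wasserstein-2 distance between the laws of $(Z_\mu^{\le t},\omega_\mu)$ and $(\zeta_{\le t},\omega_\mu)$ tends to zero on average over $\mu$. Here $\zeta\sim\mathcal N(0,V_\mu)$ is independent of $\omega_\mu$.

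Both are empty for $t=-1$.

*$(\mathrm H_t)$ and $(\mathrm S_{t-1})$ imply $(\mathrm S_t)$.* For $l\le t$ put $\hat Z^l=\sum_kS(l,k)\hat\Psi^k$. This is a sum of atoms. Its root mean square distance to $Z^l$ is at most $C\delta+o(1)$, since the $o(n)$ deleted rows have bounded variance by tameness.

By $(\mathrm S_{t-1})$ and (A.2), the second moments of $\Psi_\nu^{\le t}$ equal $W_\nu+o(1)$ on average. The thresholding causes no difficulty, because its discontinuities have Gaussian measure zero. Lemma 2(c) and the boundedness of the column norms of $S(l,k)$ then give
$$\langle\|\hat V_\mu-V_\mu\|\rangle\le C\delta+o(1),\qquad\hat V_\mu=\operatorname{Cov}\hat Z_\mu,$$
for times up to $t$. Also, $\hat Z_\mu$ is uncorrelated with $\omega_\mu$, because flat matrices have zero diagonal. Lemma 2(a) and $\delta\to0$ give $(\mathrm S_t)$.

*$(\mathrm H_t)$ and $(\mathrm S_t)$ imply $(\mathrm H_{t+1})$.* Mollify $\psi_\nu^{t+1}$ in $(\zeta,\omega)$ and truncate its Hermite expansion. The coefficients are expected derivatives of the mollified function, so they are bounded uniformly in $\nu$, even if $V_\nu$ is singular. The gradient bound makes the tail beyond degree $N$ uniformly $O(N^{-1/2})$.

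By (A.1), removing the constant term and the terms linear in $\zeta$ does not increase the error. We obtain polynomials $Q_\nu$ within $\delta$ of $\psi_\nu^{t+1}$ in $L^2$. They consist of coordinates of $\omega$ and Hermite products of degree at least two.

Take $\hat Z$ as above, with accuracy $\delta'$ chosen after the $Q_\nu$. Define $\hat\Psi_\nu^{t+1}$ by replacing the Hermite products in $Q_\nu$ with tensor products of $(\hat Z_\nu,\omega_\nu)$. Set it to zero at the sites where $\|\hat V_\nu-V_\nu\|>\sqrt{\delta'}$. This is a sum of monomials.

The discarded sites form a fraction $C\sqrt{\delta'}+o(1)$. By $(\mathrm S_t)$, they contribute $C\sqrt{\delta'}+o(1)$ to the squared error. At the other sites, for $\delta'$ small, Lemma 2(a) and the Lipschitz property of $\psi_\nu$ give
$$\|\Psi_\nu^{t+1}-\hat\Psi_\nu^{t+1}\|_{L^2}\le C\|Z_\nu-\hat Z_\nu\|_{L^2}+2\delta+o(1).$$
This proves $(\mathrm H_{t+1})$.

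Statement $(\mathrm S_{T-1})$ identifies the mean in (4). By Lemma 2(a) and (b), the vectors $(\hat Z_\mu,\omega_\mu)$ and $(\hat Z_\nu,\omega_\nu)$ are asymptotically independent for all but $o(n^2)$ pairs. So the average in (4), computed with $\hat Z$, has vanishing variance. Letting $\delta\to0$ completes the proof. $\square$

## Appendix B. Random datasets

### B.1 Proof of Proposition 1

Gaussian concentration and a net argument show that $\|X\|/\sqrt d$ has bounded moments, and is at most $C$ outside an event of probability $e^{-cd}$.

Fix the $D_i$ and write $A=KD_1\cdots D_kK$. For $\mu\ne\nu$,
$$A_{\mu\nu}=d^{-1}x_\mu^\top\prod_i(X^\top D_iX/d)\,x_\nu.$$
Separate samples $\mu$ and $\nu$ in each factor. Every resulting term contains a factor $x_\mu^\top Nx_\nu/d$ with $N$ independent of both samples. This factor is $O(d^{-1/2})$ in $L^2$, and the other factors have bounded moments. Hence $\mathbb E|A_{\mu\nu}|=O(d^{-1/2})$.

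Next, $\iota(A)$ is the maximum of $n^{-1}\operatorname{tr}(\Xi^\top A)$ over the at most $(2n)^n$ matrices $\Xi$ with one off-diagonal entry $\pm1$ in each row. On $\{\|X\|\le C\sqrt d\}$, each such function is $O(1/d)$-Lipschitz in the Gaussian variables. Its Lipschitz extension deviates by $\delta$ from its mean with probability at most $2e^{-c\delta^2d^2}$.

A $\delta$-net for the $D_i$ has $(C/\delta)^{kn}$ points. The union bound and the Borel–Cantelli lemma conclude. $\square$

### B.2 State evolution

We use the following known result [26–28].

**Fact.** *Let $F_\mu:\mathbb R^T\to\mathbb R^T$ be $C^1$, uniformly Lipschitz and independent of $G$, with $\langle|F_\mu(0)|^4\rangle$ bounded. Suppose that component $t$ depends only on coordinates before $t$. Define recursively*
$$\xi\sim\mathcal N(0,M),\qquad M=\alpha\langle\mathbb EF_\mu(\xi)F_\mu(\xi)^\top\rangle,\qquad B=\alpha\langle\mathbb E\,\partial F_\mu(\xi)\rangle.$$
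*Let $(a,f)$ solve $f_\mu=F_\mu(a_\mu)$ and $(I+B)(f+a)=GG^\top f$. Then $\langle\varphi_\mu(a_\mu)-\mathbb E\varphi_\mu(\xi)\rangle\to0$ in probability, for test functions independent of $G$ that satisfy*
$$|\varphi_\mu(x)-\varphi_\mu(x')|\le C(1+|F_\mu(0)|+|x|+|x'|)\,|x-x'|.$$

This is state evolution for the message-passing iteration $\pi^t=G^\top f^t-\sum_{k<t}B(t,k)\pi^k$, $a^t=G\pi^t-f^t$. The form with $n$-dependent $B$ and $M$ follows by taking subsequences.

### B.3 Proof of Theorem 2

Proposition 1, applied conditionally on the $c_\mu$, lets us use Theorem 1. The rank-one part of $K$ changes $\mathcal G$ by a bounded matrix of bounded rank. It therefore matters only in $\bar g$, where it produces the recursion for $m$. To compute the kernels we drop it and absorb $\Delta$ into $\eta$, so that $K=GG^\top$.

First take deterministic bounded families $\Sigma_\mu$ (strictly lower triangular) and $W_\mu\succeq0$. Define $B$, $N_\mu$ and $M$ forward in time by
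$$\begin{gathered}
N_\mu=\big(I-(I+B)\Sigma_\mu\big)^{-1}(I+B),\qquad B=\alpha\langle\Sigma_\mu N_\mu\rangle,\\
M=\alpha\big\langle(I+\Sigma_\mu N_\mu)W_\mu(I+\Sigma_\mu N_\mu)^\top+\Sigma_\mu N_\mu MN_\mu^\top\Sigma_\mu^\top\big\rangle.
\end{gathered}\tag{B.1}$$
Draw independent $\psi_\mu\sim\mathcal N(0,W_\mu)$ and apply the Fact to $F_\mu(a)=\psi_\mu+\Sigma_\mu N_\mu(\psi_\mu+a)$. The vector $u=GG^\top f$ then satisfies both $u=\mathcal G\psi$ and $u_\mu=N_\mu(\psi_\mu+a_\mu)$.

Test $u_\mu\psi_\mu^\top$ (taking $W=I$) and $u_\mu u_\mu^\top$ against bounded deterministic matrices $A_\mu$. By uniform integrability, both
$$\big\langle\operatorname{tr}A_\mu(\mathcal G_{\mu\mu}-N_\mu)\big\rangle\quad\text{and}\quad\big\langle\operatorname{tr}A_\mu\big((\mathcal GW\mathcal G^\top)_{\mu\mu}-N_\mu(W_\mu+M)N_\mu^\top\big)\big\rangle$$
have expectation $o(1)$. As in B.1, they concentrate at speed $d^2$, while a net for $(\Sigma,W,A)$ has $e^{O(n)}$ points. So almost surely, simultaneously for all families with a given bound,
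$$\langle\|\mathcal G_{\mu\mu}-N_\mu\|\rangle\to0,\qquad\langle\|V_\mu-N_\mu MN_\mu^\top\|\rangle\to0.$$

This applies to the solution of (3) for any initial state. Up to an average error $o(1)$, we may thus put $\mathcal G_{\mu\mu}=N_\mu$ and $\zeta=N_\mu\xi$ in (2). That equation becomes $g-\bar g_\mu=(I+B)(f-\bar f_\mu+\xi)$, which is (5) with the field defined in (6).

We also have $\mathbb E_\mu\partial_\xi f=\Sigma_\mu N_\mu$ and $f-\bar f_\mu=\Sigma_\mu\zeta+(I+\Sigma_\mu N_\mu)\psi$, up to the same error. By (A.1), $\psi$ is uncorrelated with $\zeta$. So (B.1) gives the last two equations of (6) up to $o(1)$.

Finally, (6) is a recursion of $T$ steps. Each step is uniformly continuous in the earlier kernels and in $\bar f$ for the norm $\|\cdot\|_n$. The approximate solution is therefore within $o(1)$ of the exact one. $\square$

## Appendix C. Closure of the equations at long times

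Put $\theta=\frac12(1+\max(\rho,1-p_0))$ and $\vartheta=\theta^{1/25}$. For a sequence $x$, let $|x|_\theta=\sum_{j\ge0}\theta^{-j}|x_j|$. For a lower triangular matrix $A$, apply this norm to its majorant $A_j=\max_t|A(t,t-j)|$. The norm is submultiplicative.

In this appendix $C$ depends only on $\alpha,\rho,p_0$, while $C'$ is independent of $T$ and $n$. The letter $J$ denotes a non-negative sequence with $|J|_\theta\le C$, which may change from line to line. We take $b\le1/4$.

### C.1 Response of one sample

**Lemma 3.** *There is $\beta_0(\rho,p_0)>0$ with the following property. Suppose $|B|_\theta\le\beta_0$, $M\succeq vI$ and $\beta:=b/\sqrt v\le\beta_0$. Then two copies of (5) with the same $P,\kappa,y$ can be coupled as follows, with $J$ depending only on $\rho$, $p_0$ and the majorant of $B$.*

*(i) If they have the same initial state and fields $a,a'$, then with $e_t=|a_t-a'_t|$,*
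$$\mathbb E|f_t-f'_t|\le v^{-1/2}(b+s_{-1})(J*e)_t,\qquad\mathbb E|h_t-h_t'|\le\bar\eta(1+v^{-1/2})(J*e)_t.$$

*(ii) If they have the same field and different initial states, then*
$$\mathbb E|f_t-f_t'|+\mathbb E|h_t-h_t'|/\bar\eta\le J_t\,(1+|h_0-h_0'|/\bar\eta).$$

*(iii) If they share their past up to $h_k$, differ in $s_k$, and have $s_{k+1}=0$, then conditionally on this information, $\mathbb E|f_t-f'_t|\le\beta J_{t-k}$ for $t>k$.*

*Proof.* Apply $(I+B)^{-1}$ to $u$ and use $\bar\eta u_k=\rho h_k-h_{k+1}$. This gives
$$h_{t+1}=\sum_{k\le t}H(t,k)h_k-\bar\eta(f_t+\xi_t+a_t),\tag{C.1}$$
where $|H|_\theta\le\rho+2|(I+B)^{-1}-I|_\theta\le(\rho+\theta)/2$ for small $\beta_0$.

Write $\xi=\xi'+\sqrt v\,\omega$ with $\omega$ white, and share $\xi'$ between the copies. Given the past, $h_{t+1}/\bar\eta$ and $h'_{t+1}/\bar\eta$ are Gaussian with variance $v$. Couple them maximally. If their means differ by $x$, they disagree with probability at most $|x|/\sqrt v$. Their difference has constant sign, so its mean absolute value is $|x|$.

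Put $D_t=(h_t-h'_t)/\bar\eta$, $d_t=\mathbb E|D_t|$ and $\phi_t=\mathbb E|f_t-f_t'|$. Then
$$d_{t+1}\le(H*d)_t+\phi_t+e_t.\tag{C.2}$$

Couple the selection chains monotonically, which is possible because $p+p'\le1$. They coincide once the upper chain has visited zero.

Suppose $f_t\ne f'_t$, and that the current run of ones began at $t_0$, with $s_{t_0-1}=0$. Let $j\in[t_0,t]$ be the first time in this run with $D_j\ne0$, and suppose $j\ge1$. Then $f_{j-1}=f'_{j-1}$, and $D_k=0$ for $t_0\le k<j$. The conditional probability of a disagreement at $j$ is therefore at most
$$v^{-1/2}\Big(\sum_{k<t_0}H_{j-1-k}|D_k|+e_{j-1}\Big).$$
These $D_k$ are determined before the run starts, and the run has conditional probability $p'(1-p)^{t-t_0}$. Sum over $t_0\le j$, using $p'/p\le2b$ and $|f_t-f'_t|\le2$:
$$\phi_t\le4\beta\sum_{j=1}^t(1-p)^{t-j}\big[(H*d)_{j-1}+e_{j-1}\big]+i_t.\tag{C.3}$$

The term $i_t$ accounts for a run already in progress at time zero, and for $j=0$. In case (i), the same first-disagreement argument gives $i_t=2s_{-1}v^{-1/2}\sum_{k<t}(1-p)^{t-k}e_k$. In case (ii) we may take $i_t=2(1-p)^t$. In case (iii), the change of $f_k$ acts as a source $e_k\le1$, and $i=0$.

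Substitute (C.3) into (C.2). The kernel acting on $d$ has norm at most $(\rho+\theta)/(2\theta)+C\beta$, which is less than one for small $\beta_0$. Summing its convolution powers bounds $d$, and (C.3) then bounds $\phi$. $\square$

The proof uses no regularity of $\Lambda'$ beyond its boundedness.

### C.2 The batches generate the required noise

**Lemma 4.** *Put $v=\alpha p_0^2\sigma^4b/384$, and let $b\le c\sigma^8$ with $c$ small. Consider a mixture of processes (5) whose common kernels satisfy $|B|_\theta\le\beta_0$ and $M\succeq vI$. Suppose that in the mixture $\mathbb P(s_{-1}=1)\le2b$ and $\mathbb Ef_t^2\ge\sigma^2b/2$ for all $t$. Then*
$$|\alpha\,\mathbb E\,\partial_\xi f|_\theta\le C\beta\le\beta_0,\qquad\alpha\,\overline{\operatorname{Cov}}\,f\succeq vI,$$
*where $\overline{\operatorname{Cov}}$ is the average of the covariances of the components.*

*Proof.* We have $\beta\le C\sqrt c\,\sigma^2$, so Lemma 3 applies. The first bound follows from its part (i).

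For the second, let $\pi_k=\mathbb P(s_k=1\mid s_{k-1},s_{k+1}=0)$. It equals $(1-p)/(2-p-p')$ or $pp'/(pp'+(1-p')^2)$, so $\pi_k\le1/2$. Define
$$\chi_k=\mathbf 1_{s_{k+1}=0}\,(s_k-\pi_k)\,\Lambda'(y,r_k).$$
This variable is centered given $\xi$ and all the other selection variables. Hence $\mathbb E\chi_k\chi_l=0$ for $|k-l|\ge2$. Also $\mathbb E\chi_k^2\le\mathbb P(s_k=1)\le2b$. It follows that $\mathbb E(x\cdot\chi)^2\le6b|x|^2$ for $x\in\mathbb R^T$.

The correlations with $f$ are as follows.

- For $t<k$, $\mathbb Ef_t\chi_k=0$.
- For $t=k$, $\mathbb Ef_k\chi_k\ge(p/2)\,\mathbb Ef_k^2\ge p_0\sigma^2b/4$.
- For $t>k$, Lemma 3(iii) gives $|\mathbb Ef_t\chi_k|\le2b\beta J_{t-k}$.

For small $c$ we conclude that $\mathbb E[(x\cdot f)(x\cdot\chi)]\ge p_0\sigma^2b|x|^2/8$. Since $\chi$ is centered in every component, the Cauchy–Schwarz inequality gives
$$x^\top(\overline{\operatorname{Cov}}\,f)\,x\ge p_0^2\sigma^4b\,|x|^2/384.\qquad\square$$

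### C.3 Proof of Theorem 3

*Step 1: the kernels.* Let $(m,B,M,a)$ solve (6). By Theorem 2 and (F), we have $\langle\mathbb E_\mu f_t^2\rangle\ge\sigma^2b/2$ for large $n$. The variables $f_0,\dots,f_t$ involve only kernel entries with indices below $t$. Lemma 4 therefore gives, by induction on $t$,
$$|B|_\theta\le C\beta,\qquad M\succeq vI.$$

*Step 2: removing the initial state.* Let $\Phi_\mu(a)=\mathbb E_\mu f$, as a function of the field. Let $\hat\Phi_\mu$ be the same function for $h_0=0$ and stationary $s$. Lemma 3 gives $|\partial_k\hat\Phi_{\mu,t}|\le\beta J_{t-k}$ and
$$|\Phi_{\mu,t}(a)-\hat\Phi_{\mu,t}(a')|\le J_t(1+|r_\mu^0|/\bar\eta)+\beta\,(J*|a-a'|)_t.\tag{C.4}$$
Define $(\hat f,\hat a)$ by $\hat f_\mu=\hat\Phi_\mu(\hat a_\mu)$ and $(I+B)(\hat f+\hat a)=GG^\top\hat f$. Then
$$a-\hat a=\big((I+B)^{-1}GG^\top-I\big)(\bar f-\hat f).$$
With high probability $\|G\|\le C$ and $\|r^0\|_n\le C'$. So the sequence $x_t=\|\bar f^t-\hat f^t\|_n$ satisfies $|x|_\theta\le C'+C\beta|x|_\theta$. For small $c$ this yields
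$$\|\bar f^t-\hat f^t\|_n+\|a^t-\hat a^t\|_n\le C'\theta^t.\tag{C.5}$$

We also need to compare derivatives. Let $\Theta(z)$ be the difference $\Phi_{\mu,t}(a_\mu)-\hat\Phi_{\mu,t}(\hat a_\mu)$ after adding $z$ to coordinate $k$ of both fields. Inequality (C.4) bounds $\|\Theta\|_\infty$. Gaussian integration by parts in $\omega_k$ gives $\|\Theta''\|_\infty\le C/v$. Landau's inequality $\|\Theta'\|_\infty^2\le4\|\Theta\|_\infty\|\Theta''\|_\infty$ and (C.5) now give
$$\big\langle[\partial\Phi_\mu(a_\mu)-\partial\hat\Phi_\mu(\hat a_\mu)]_t\big\rangle\le C'\,t\,\theta^{t/2}.\tag{C.6}$$

*Step 3: the remaining field is Gaussian.* The maps $\hat\Phi_\mu$ depend on $G$ only through $(m,B,M)$. For fixed $T$ this triple lies in a compact finite-dimensional set, and all quantities below are uniformly continuous in it. By a finite net, we may apply the Fact as if it were deterministic.

Define $\hat B$, $\hat M$ and $F_\mu$ forward in time as follows. Put $U=(I+B)^{-1}(\hat B-B)$, and let $F_\mu(x)$ be the solution $f$ of
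$$f=\hat\Phi_\mu\big(x+U(f+x)\big).$$
Let $\hat B,\hat M$ be the matrices that the Fact associates with these maps. Define $x_\mu$ by $\hat a_\mu=x_\mu+U(\hat f_\mu+x_\mu)$. Then $\hat f_\mu=F_\mu(x_\mu)$ and $(I+\hat B)(\hat f+x)=GG^\top\hat f$. So the $x_\mu$ have the empirical law of $\hat\xi\sim\mathcal N(0,\hat M)$, independently of $(\kappa_\mu,y_\mu)$.

It remains to show that $U$ decays. Differentiation gives
$$\partial F=\partial\hat\Phi\,\big(I+U(I+\partial F)\big).$$
By induction on the rows, all absolute row sums of $\partial F$ and $U$ are at most $C\beta$. Average this identity and subtract $B=\alpha\langle\partial\Phi_\mu(a_\mu)\rangle$. The Fact and (C.6) give
$$[\hat B-B]_t\le C't\theta^{t/2}+\beta\,(J*[U])_t+o(1),\qquad[U]_t\le(J*[\hat B-B])_t.$$
Summing with weights $\theta^{-t/3}$ yields $[U]_t\le C'\theta^{t/3}+o(1)$. Hence $\|\hat a^t-x^t\|_n\le C'\theta^{t/3}+o(1)$.

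*Step 4: self-consistency.* Set $P=(m,B,M+\hat M)$. The process under $\mathbb E_P$ is (5) with kernels $(m,B,M)$ and the independent random field $a=\hat\xi$.

Combine Lemma 3, (C.5) and Step 3. Bounded Lipschitz observables at times $t,k$ have the same expectation under $\langle\mathbb E_\mu\rangle$ and $\mathbb E_P$, up to $C'\theta^{\min(t,k)/3}+o(1)$. The factors $\kappa$ and $u_k$ have bounded second moments, so by Cauchy–Schwarz they may be included at the cost of halving the exponent. We now check the three components of $\mathcal TP-P$.

- The equation for $m$ follows from the observable $\kappa f_t$.
- For the covariance, $\alpha\langle\mathbb E_\mu ff^\top\rangle=M+\alpha\langle\bar f_\mu\bar f_\mu^\top\rangle$. By (C.5) and the Fact, the last term equals $\hat M$ up to the stated error.
- For the response, use (C.6). Then apply Landau's inequality once more to replace $\hat a$ by $x$. The total error in row $t$ is $C't\theta^{t/6}+o(1)$.

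For fixed $T$ and large $n$, the $o(1)$ terms are absorbed, and $\|\mathcal TP-P\|_\vartheta\le C'$.

Theorem 2 transfers these estimates to the algorithm. It gives $m_t^{(d)}=m_t+\rho^tm_0^{(d)}+o(1)$ and the claim about $\varphi$. Finally, with $u^l=GG^\top f^l$,
$$q_t^{(d)}=\bar\eta^2\sum_{k,l<t}\rho^{2t-2-k-l}\,\alpha\langle f_\mu^ku_\mu^l\rangle+O(\rho^t).$$
Gaussian integration by parts gives
$$\alpha\,\mathbb E_P[fu^\top]=\big(M'+B'(M+\hat M)\big)(I+B)^\top,$$
where $B',M'$ are the components of $\mathcal TP$. Replacing them by $B$ and $M+\hat M$ yields $q_t(P)$, with error $C'\vartheta^t$. $\square$

## Appendix D. Generalization error at all times

We prove Theorem 4. Constants $C$ may now also depend on $\bar\eta$ and $\Lambda_0$, but not on $b$, $\Delta$, $L_0$ or $T$.

### D.1 An invariant set of kernels

For small $\delta$, the slope $|\Lambda'|$ is bounded below on a fixed neighborhood of the origin. There is thus a $\sigma>0$, depending only on $\Lambda_0$ and $p_0$, such that (F) holds whenever the preactivations have a small enough mean square. Let $v\asymp b$ be the corresponding value in Lemma 4.

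Let $\mathcal P$ be the convex set of parameters satisfying
$$m_0=0,\qquad|m_t|\le C_1\sqrt b,\qquad|B|_\theta\le C_1\sqrt b,\qquad M\succeq vI,\qquad M(t,t)\le C_1b.$$
On $\mathcal P$ we have $\mathbb E_Pr_t^2\le Cb$. Moreover $\eta b\le\bar\eta\sqrt b$. Lemma 4 therefore gives $\mathcal T\mathcal P\subset\mathcal P$, if $C_1$ is large and then $b_0$ is small. By causality, the iterates of $\mathcal T$ reach $P^*$ in finitely many steps. So $P^*\in\mathcal P$.

### D.2 Contraction of the DMFT map

**Lemma 5.** *For small $\delta$ and $b_0$, the map $\mathcal T$ is $\frac12$-Lipschitz on $\mathcal P$ in the norm $\|\cdot\|_\vartheta$, for every $T$.*

*Proof.* Define $\varrho_0=0$ and $\varrho_{j+1}=\rho\varrho_j-\bar\eta\Lambda_0'(y,\varrho_j)$. Put $f_t^\circ=s_t\Lambda_0'(y,\varrho_j)$, where $j$ is the age of the current run, counted from time zero at the earliest. This variable depends only on $(y,s)$.

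Condition on a run starting at $t_0$. Each earlier $s_k$ equals one with conditional probability at most $b$, so $r_{t_0}=O(\sqrt b)$ in $L^2$. During the run, $r_{t+1}=\rho r_t-\bar\eta\Lambda'(y,r_t)+O(\sqrt b)$ in $L^2$. The age has a geometric tail and $\Lambda'_0$ is continuous. Hence
$$\delta_1^2:=\sup_{T,\,t,\,P\in\mathcal P}\mathbb E_P\big[(f_t-f_t^\circ)^2\mid s_t=1\big]\to0\qquad\text{as }\delta,b\to0.$$

Let $O$ be a product of one or more of the $f_t$, with at most three factors. Regard $\mathbb EO$, conditionally on $(\kappa,y)$, as a function of the field $a$. Let $\ell(i)$ be the distance from $i$ to the first strictly later time appearing in $O$, and infinite if there is none. We have three estimates.

1. Integration by parts in $\omega$ bounds the derivatives of order $k\le4$ by $Cb^{1-k/2}$, for every $a$. The factor $b$ appears because $O$ contains a selection variable, which is independent of $\omega$.
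2. Lemma 3(i) gives $|\partial_i\mathbb EO|\le C\sqrt b\,\theta^{\ell(i)}$, for every $a$.
3. At $a=0$, we can subtract the corresponding product of the $f_t^\circ$ before integrating by parts, since it does not depend on $a$. This improves the first estimate by a factor whose mean square over $(\kappa,y)$ is at most $C\delta_1^2$.

Apply Landau's inequality at most twice to estimates 1 and 2. This bounds the derivatives of order $k\le3$ by $Cb^{1-k/2}\theta^{\max_j\ell(i_j)/4}$. Take the geometric mean with estimate 3. At $a=0$, for $1\le k\le3$, we obtain
$$\mathbb E_{\kappa,y}\big[(1+\kappa^2)\,|\partial_{i_1}\cdots\partial_{i_k}\mathbb EO|\big]\le C\sqrt{\delta_1}\;b^{1-k/2}\prod_{j}\theta^{\ell(i_j)/24}.\tag{D.1}$$

Now differentiate along a segment of $\mathcal P$, in a direction $(\dot m,\dot B,\dot M)$ of norm one. To first order, the change in $m$ acts as the field
$$\dot a=-(\kappa/\bar\eta)(I+B)^{-1}(\dot m_{t+1}-\rho\dot m_t)_t.$$
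The change in $B$ acts as the field $U(f+\xi+a)$, where $U=(I+B)^{-1}\dot B$. Gaussian integration by parts gives, for every $a$,
$$\begin{aligned}
(\mathbb EO)^{\cdot}={}&\sum_j\dot a_j\,\partial_j\mathbb EO+\frac12\sum_{i,j}\dot M(i,j)\,\partial_i\partial_j\mathbb EO\\
&+\sum_{l<j}U(j,l)\Big(\partial_j\mathbb E[Of_l]+a_l\,\partial_j\mathbb EO+\sum_iM(l,i)\,\partial_i\partial_j\mathbb EO\Big).
\end{aligned}\tag{D.2}$$
The coefficients satisfy
$$|\dot a_j|\le C|\kappa|\sqrt b\,\vartheta^j,\qquad[U]_j\le C\sqrt b\,\vartheta^j,\qquad|\dot M(i,j)|\le b(\vartheta^i+\vartheta^j),\qquad|M(l,i)|\le C_1b.$$
Since $\vartheta>\theta^{1/24}$, we have $\sum_i\theta^{\ell(i)/24}\le C$ and $\sum_i\vartheta^i\theta^{\ell(i)/24}\le C\vartheta^{t_*}$, where $t_*$ is the earliest time in $O$. The extra factor $f_l$ does not change $\ell(j)$, because $l<j$.

Insert (D.1) into (D.2) with $O=f_t$ and with $O=f_tf_k$. For the response, first differentiate (D.2) in $a_k$, then sum over $k$. Using $\eta b\le\bar\eta\sqrt b$, we find
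$$|\dot m_t'|+[\dot B']_t\le C\sqrt{\delta_1}\,\sqrt b\,\vartheta^t,\qquad|\dot M'(t,k)|\le C\sqrt{\delta_1}\,b\,\vartheta^{\min(t,k)}.$$
The Lipschitz constant of $\mathcal T$ is thus at most $C\sqrt{\delta_1}$. $\square$

### D.3 Proof of Theorem 4

The true preactivations obey
$$r^{t+1}=\rho r^t-\bar\eta\,GG^\top f^t-(\eta/d)\,\kappa\kappa^\top f^t,\qquad|f^t_\mu|\le s^t_\mu.$$
The batches are stationary and independent of the data. So there is a $t_1$, independent of $d$, such that $\|r^t\|_n\le C\sqrt b$ with probability tending to one, uniformly in $t\ge t_1$. In the same sense, $\langle s_\mu^t\rangle\le2b$ and $\langle|\kappa_\mu|s_\mu^t\rangle\le Cb$.

Fix $T$ and any sequence $t_d\ge T+t_1$. Restart the dynamics at time $t_d-T$, with horizon $T+1$. With probability tending to one, the state at that time satisfies the hypotheses of Theorem 3, including (F).

The resulting $P$ lies in $\mathcal P$ if $C_1$ is large. This follows from Step 1 of C.3, together with $|\bar f_\mu^t|\le b+s_\mu^{-1}$ and $\hat M(t,t)\le\alpha b^2$. Lemma 5 then gives
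$$\|P-P^*\|_\vartheta\le2\,\|\mathcal TP-P\|_\vartheta\le C'.$$
Consequently
$$\limsup_{d\to\infty}\ \mathbb E\Big[1\wedge\big(|m_{t_d}^{(d)}-m_T^*|+|q_{t_d}^{(d)}-q_T(P^*)|\big)\Big]\le C'\vartheta^T.\tag{D.3}$$

Apply (D.3) with one sequence $t_d\to\infty$ and two values of $T$. It shows that $(m_T^*,q_T(P^*))$ is a Cauchy sequence, converging at rate $\vartheta^T$. Since $M^*\succeq vI$ and $B^*$ is small, $q_\infty\ge\bar\eta^2v/4>0$.

The function $\mathcal E$ is bounded, and Lipschitz near $(m_\infty,q_\infty)$. The sequence $t_d$ in (D.3) is arbitrary, so the stated bound follows after absorbing $\vartheta^{-t_1}$ into $C'$. For the last assertion, treat the finitely many times $t<T$ separately and let $T\to\infty$. $\square$
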